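\documentclass[10pt,english,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\allowdisplaybreaks

\title{Privacy Against Brute-Force Attacks\\ on Every Attribute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guessing leakage is the expected number of guesses that a data release saves a brute-force adversary. It can be zero for the data but positive for a function of the data, and it puts no alphabet-free limit on mutual information. We ask how much mutual information can be released when every deterministic function of the data has guessing leakage at most $\epsilon$. The supremum over all finite alphabets, data distributions and mechanisms is finite. It equals $\ln\frac43$ nats at $\epsilon=0$, is $\ln\frac43+(\frac12+o(1))\epsilon\ln\frac1\epsilon$ as $\epsilon\to0$, and is $\ln(e\epsilon)+o(1)$ as $\epsilon\to\infty$. At zero leakage, one explicit channel is extremal for every $f$-information and every alphabet size.
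\end{abstract}

\section{Introduction}

A curator who publishes data seldom knows which feature of it will later be attacked. One adversary wants a user's exact location, another only the district, and a third whether the place is a clinic. A privacy guarantee for the data should therefore carry over to the attributes computed from it. For mutual information this is automatic, and the property is known as the linkage inequality \cite{Ishwar}.

Osia \emph{et al.} \cite{Osia} measure privacy against exhaustive search by the \emph{guessing leakage}, the drop in the expected number of guesses caused by a release. They note two peculiarities of this measure. First, it vanishes whenever the release leaves the best guessing order unchanged, so some information can be published for free, and guessing leakage does not bound mutual information. Second, it violates the linkage inequality: in their example, a release is useless for guessing a number but helps to guess its parity.

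These observations suggest a question. \emph{How much of the free information survives when every attribute is protected?} Let $W$ be the data and $U$ the release, both finite-valued, and require every deterministic function of $W$ to have guessing leakage at most $\epsilon$. Let $T(\epsilon)$ be the supremum of $I(W;U)$ over all such pairs. If only $W$ itself is protected, about $\ln\ln n$ nats can be released at zero leakage on $n$ symbols. In contrast, we show that
\[
T(0)=\ln\tfrac43,
\]
which is about $0.415$ bits. For a given $n$ the exact value is $\ln[\frac43(1-4^{-n})]$. We then prove that $T(\epsilon)\le\ln(1+\epsilon)+12$ for all $\epsilon$, and we find the asymptotics of $T$, with sharp constants, for small and large budgets. Thus, once it is maximized over attributes, guessing leakage does bound mutual information, whatever the alphabet and the prior. The upper bounds apply to every data distribution, and the matching examples use particular ones.

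The classical link between guessing and entropy is due to Massey \cite{Massey}, and Arikan \cite{Arikan} extended it to moments. Our bound for large $\epsilon$ can be read as Massey's inequality with leakage in place of uncertainty. B\'eguinot and Rioul \cite{Beguinot} bound the guessing advantage by information, which is the opposite direction to ours. The inequality of McEliece and Yu \cite{McEliece} gives a bound in our direction when the secret is uniform. The idea of maximizing leakage over functions of the data underlies maximal leakage \cite{Issa}. Kurri, Managoli and Prabhakaran \cite{Kurri} apply it to the multiplicative drop in guesswork of randomized functions. With randomized functions our additive measure would degenerate, and with a multiplicative drop there would be no bound at any positive budget (Remarks~\ref{rem:random} and~\ref{rem:limits}).

The closest results concern distributions that share a ranking. When only the ranking of \emph{symbols} is shared, the largest mutual information is the minimax redundancy of monotone sources, studied by Rissanen \cite{Rissanen} and Ryabko \cite{Ryabko}. Li \cite[Theorem 9]{Li} gives its value for a fixed prior. Our zero-leakage condition says that the ranking of all \emph{events} is shared. Such a ranking determines the distribution under divisibility assumptions, as in Savage \cite{Savage} and, with atoms, Mackenzie \cite{Mackenzie}. Comparing an atom with disjoint unions of smaller atoms, as we do, is a device from that literature. For finite alphabets, Kurz \cite{Kurz} bounds the $\ell_1$ distance between two weight vectors of one voting game in terms of the largest weight. An $\ell_1$ bound does not control divergence on large alphabets, and we know of no earlier alphabet-free divergence bound in this setting.

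\textbf{Notations.} Logarithms are natural, $[n]\triangleq\{1,\ldots,n\}$, and $x_+\triangleq\max\{x,0\}$. Probability vectors are written in bold. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$, and $d(a\|b)$ is its value for two Bernoulli laws. For a convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, the $f$-information $I_f(W;U)$ is the $f$-divergence of $p_{W,U}$ from $p_Wp_U$. The choice $f(x)=(x-1)^2$ gives $I_{\chi^2}$. Constants hidden in $O(\cdot)$ are absolute.

\section{System model}
\subsection{Preliminaries}

The curator observes $W$ and releases $U$ through a kernel $p_{U|W}$. Both alphabets are finite. Any useful data $Y$ with $Y-W-U$ satisfies $I_f(Y;U)\le I_f(W;U)$, with equality for $Y=W$. We therefore take $I_f(W;U)$ as the utility.

Label the support of $W$ by $[n]$, so that the prior $\mathbf p$ satisfies $p_1\ge\cdots\ge p_n>0$. Let $\mathbf q$ be the posterior of $W$ given $U$. It is a random vector with $\E\mathbf q=\mathbf p$. We write $p(A)$ and $q(A)$ for the probabilities of $A\subseteq[n]$, and
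\[
P_k\triangleq\sum_{j\ge k}p_j,\qquad Q_k\triangleq\sum_{j\ge k}q_j .
\]
Since $\{k:P_k\le x\}$ is a final segment of $[n]$,
\begin{equation}\label{super}
\Pr\{P_W\le x\}\le x\qquad(x\ge0).
\end{equation}

\subsection{Guessing}

The guessing entropy $H_G(X)$ is the expected position of $X$ in a list of its values sorted by decreasing probability. Its conditional version $H_G(X|U)$ averages the same quantity over the posteriors. The guessing leakage of \cite{Osia} is
\[
GL(X\to U)\triangleq H_G(X)-H_G(X|U).
\]
An \emph{attribute} is a variable $X=\varphi(W)$ with $\varphi$ deterministic, and its \emph{cells} are the nonempty level sets of $\varphi$. Its leakage is a weighted count of inversions, as in the analysis of mismatched guessing in \cite{Mariona}.

\begin{Prop}\label{prop:pairs}
If $X$ has cells $A_1,\ldots,A_s$, listed in any order, then
\begin{equation}\label{pairs}
GL(X\to U)\le\sum_{i<j}\E\big(q(A_j)-q(A_i)\big)_+ ,
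\end{equation}
with equality if $p(A_1)\ge\cdots\ge p(A_s)$.
\end{Prop}
\begin{proof}
Every probability vector $\mathbf v$ satisfies
\[
H_G(\mathbf v)=\sum_{i\le j}\min\{v_i,v_j\}=\sum_j jv_j-\sum_{i<j}(v_j-v_i)_+ .
\]
Take $v_j=q(A_j)$ and average over $U$. It remains to note that $H_G(X)\le\sum_j j\,p(A_j)$, with equality for the sorted order.
\end{proof}

\subsection{Brute-force attack on an unknown attribute}

\begin{defn}
The \emph{attribute guessing leakage} is
\[
GL^*(W\to U)\triangleq\max_{\varphi}\,GL(\varphi(W)\to U).
\]
\end{defn}
By construction, $GL^*$ is the smallest measure that dominates $GL$ and does not increase when $W$ is replaced by a deterministic function of $W$. It inherits the post-processing inequality from \cite[Theorem 1]{Osia}.

We use a bound $GL^*(W\to U)\le\epsilon$ in only one way. Take a family of pairwise disjoint nonempty subsets of $[n]$. Choose pairs $(A_t,B_t)$ from it with $p(A_t)\ge p(B_t)$, using no unordered pair twice. Then
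\begin{equation}\label{test}
\sum_t\E\big(q(B_t)-q(A_t)\big)_+\le\epsilon .
\end{equation}
To see this, complete the family to a partition and use the equality case of (\ref{pairs}). Ties do not matter: if $p(A)=p(B)$, then $q(A)-q(B)$ has mean zero, so its positive and negative parts have equal means.

\begin{Prop}\label{prop:zero}
The following are equivalent.
\begin{enumerate}
\item $GL^*(W\to U)=0$.
\item Every attribute with at most three values has zero guessing leakage.
\item For all $A,B\subseteq[n]$, if $p(A)\ge p(B)$, then $q(A)\ge q(B)$ almost surely.
\end{enumerate}
\end{Prop}
\begin{proof}
Clearly 1) implies 2). Proposition~\ref{prop:pairs}, applied to the partition into $A\setminus B$, $B\setminus A$ and the rest, shows that 2) implies 3). Under 3), every term in (\ref{pairs}) vanishes for the sorted order.
\end{proof}

\begin{Rem}\label{rem:random}
Allowing randomized attributes would make the measure infinite for every dependent pair. Choose $A$ with $q(A)$ nonconstant, and generate a uniform bit $J$ from $W$ by $\Pr\{J=1|W\}=\frac12(1+\one\{W\in A\}-p(A))$. Let $X$ consist of $J$ and an independent uniform element of $[s]$. The computation in Proposition~\ref{prop:pairs} gives $GL(X\to U)=s\,\E(q(A)-p(A))_+$, which is unbounded in $s$.
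\end{Rem}

\begin{Rem}\label{rem:binary}
Protecting $W$ and its binary attributes does not bound the utility. Let $U$ be uniform on $[s]$ and, given $U$, let $W'$ be uniform on $[2^U]$. All posteriors are nonincreasing, so $GL(W'\to U)=0$. The nonnegative integer $U-\lceil\log_2W'\rceil$ has mean at most $1$, hence entropy at most $\ln4$. Thus $I(W';U)\ge\ln(s/4)$. Now let $W$ be $1$ or $1+W'$ according to a fair coin. The posteriors are still nonincreasing, and each gives probability $\frac12$ to the symbol $1$. So $W$ and all its binary attributes have zero leakage, while $I(W;U)\ge\frac12\ln(s/4)$.
\end{Rem}

\section{Utility-privacy trade-off}

We study
\begin{equation}\label{toff}
T(\epsilon)\triangleq\sup_{p_{W,U}:\ GL^*(W\to U)\le\epsilon}I(W;U),
\end{equation}
where the supremum is over all finite alphabets. In the lemmas below, $(W,U)$ is any pair that is feasible in (\ref{toff}).

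Consider a final segment of $[n]$ whose symbols each have prior probability at most $a$. To \emph{cut it at level $a$}, read the symbols in increasing order and close a block as soon as its prior probability reaches $a$. Each block has probability at least $a$. It splits into its last symbol and the rest, each of probability at most $a$. The leftover, which may be empty, has probability less than $a$.

Let $m_k-1$ be the number of blocks obtained by cutting $\{k+1,\ldots,n\}$ at level $p_k$. The integer $m_k$ depends only on the prior, and $m_k=1$ exactly when $P_{k+1}<p_k$. In particular, $m_n=1$. Define the posterior \emph{hazard rate} $h_k\triangleq q_k/Q_k$, with $h_k\triangleq1/m_k$ if $Q_k=0$. Then $q_k=h_k\prod_{j<k}(1-h_j)$.

\begin{lem}\label{lem:hazard}
For every $k$, we have $m_kp_k\le P_k\le2m_kp_k$ and
\[
\E(m_kq_k-Q_k)_+\le\epsilon,\qquad \E(Q_k-2m_kq_k)_+\le\epsilon .
\]
If $\epsilon=0$, then $\frac12\le m_kh_k\le1$ almost surely.
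\end{lem}
\begin{proof}
The $m_k-1$ blocks $B$ satisfy $p(B)\ge p_k$, so $P_k\ge m_kp_k$. Also,
\[
(m_kq_k-Q_k)_+\le\sum_B\big(q_k-q(B)\big)_+ .
\]
Splitting each block in two and adding the leftover divides $\{k+1,\ldots,n\}$ into $2m_k-1$ pieces $C$ with $p(C)\le p_k$. Hence $P_k\le2m_kp_k$, and
\[
(Q_k-2m_kq_k)_+\le\sum_C\big(q(C)-q_k\big)_+ ,
\]
where empty pieces contribute zero. Apply (\ref{test}) to each display.
\end{proof}

\subsection{Zero leakage}

At zero leakage, the prior fixes every posterior hazard rate to within a factor of two. We show that a single channel accounts for all of the remaining freedom.

\begin{defn}
Let $\Gamma$ be the index of the first head in a sequence of fair coin tosses. The \emph{truncation channel} maps an input $V\in[n]$, independent of $\Gamma$, to $N=\min\{V,\Gamma\}$. Let $C_f(n)\triangleq\sup_{p_V}I_f(N;V)$.
\end{defn}
The output law $\mathbf g^v$ for the input $v$ has $g^v_k=2^{-k}$ for $k<v$, and $g^v_v=2^{1-v}$.

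\begin{thm}\label{thm:zero}
For every $f$-information and every $n$,
\[
\sup_{\substack{p_{W,U}:\ |\mathcal W|\le n,\\ GL^*(W\to U)=0}}I_f(W;U)=C_f(n).
\]
\end{thm}
\begin{proof}
For achievability, take $(W,U)=(N,V)$ and list the cells of any attribute by their least elements. Since $g^v_k\ge\sum_{j>k}g^v_j$ for all $k$ and $v$, the right side of (\ref{pairs}) is zero.

For the converse, we simulate $W$ from $U$. Let $F\subseteq[n]$ be a random set, independent of $U$, that contains each $k$ independently with probability $1/m_k$. List its elements as $F_1<\cdots<F_{|F|}=n$. Given $(U,F)$, toss an independent coin for each $k\in F$, with heads probability $2m_kh_k-1$. This number lies in $[0,1]$ by Lemma~\ref{lem:hazard}, and it equals $1$ for $k=n$. Let $V$ be the position in the list of the first head, and put $N=\min\{V,\Gamma\}$, with $\Gamma$ independent of everything else.

Thus $N$ is the first position at which either the biased coin or a fair coin shows heads. At an element $k\in F$, this has probability $1-\frac12(2-2m_kh_k)=m_kh_k$. Averaging over the independent indicators of $F$ gives
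\[
\Pr\{F_N=k\,|\,U\}=h_k\prod_{j<k}(1-h_j)=q_k .
\]
So $(F_N,U)$ has the law of $(W,U)$. By data processing and the independence of $F$ and $U$,
\begin{align*}
I_f(W;U)&\le I_f(F,N;U)\\
&=\sum_A\Pr\{F=A\}\,I_f(N;U|F=A).
\end{align*}
Given $F=A$, the variables $U-V-N$ form a Markov chain whose second step is the truncation channel. Each conditional term is therefore at most $C_f(n)$.
\end{proof}

\begin{corr}\label{cor:values}
If $|\mathcal W|\le n$ and $GL^*(W\to U)=0$, then
\[
I(W;U)\le\ln Z_n,\qquad Z_n\triangleq\tfrac43(1-4^{-n}),
\]
and $I_{\chi^2}(W;U)\le1-2^{1-n}$. Both bounds are sharp, and the first is attained. In particular, $T(0)=\ln\frac43$.
\end{corr}
\begin{proof}
Let $r_k\triangleq4^{1-k}/Z_n$ for $k\in[n]$. If $N\sim\mathbf g^v$, then $\E N=2-2^{1-v}$, and so
\begin{align}
D(\mathbf g^v\|\mathbf r)&=\ln Z_n+\E\big[N-2+\one\{N=v\}\big]\ln2\nonumber\\
&=\ln Z_n .\label{equalizer}
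\end{align}
Hence $I(N;V)=\ln Z_n-D(\mathbf p_N\|\mathbf r)$. Since $\Pr\{N\ge k\}=2^{1-k}\Pr\{V\ge k\}$, the input law
\begin{equation}\label{input}
p_V(v)=2^{v-1}\Big(r_v-\sum_{j>v}r_j\Big)>0
\end{equation}
gives $\mathbf p_N=\mathbf r$.

For the second bound, summing over the support of $N$,
\[
1+I_{\chi^2}(N;V)=\sum_k\frac{\E[(g^V_k)^2]}{\E[g^V_k]}\le\sum_{k=1}^n2^{1-k}.
\]
Equality is approached by $p_V(v)\propto\delta^v$ as $\delta\to0$.
\end{proof}

By Proposition~\ref{prop:zero} and the redundancy--capacity theorem, Corollary~\ref{cor:values} is also a statement about source coding. Any family of distributions on a finite set that rank all events in the same way has minimax redundancy below $\ln\frac43$.

The extremal prior $\mathbf r$ has a very likely symbol. Some such symbol is needed for the free utility to be appreciable.

\begin{corr}\label{cor:atom}
If $GL^*(W\to U)=0$, then
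\[
I(W;U)\le I_{\chi^2}(W;U)\le20\,p_1 .
\]
The linear dependence on $p_1$ is best possible as $p_1\to0$.
\end{corr}
\begin{proof}
The first inequality is standard. We use \cite[Lemma 4.1]{Kurz} with quota $\frac12$: if two probability vectors satisfy $q(A)\ge\frac12$ whenever $p(A)\ge\frac12$, then $\|\mathbf q-\mathbf p\|_1\le4\max_kp_k$. By Proposition~\ref{prop:zero}, it applies to every posterior. In particular, $Q_k\le P_k+2p_1$.

Let $B=\{k:P_k\le2p_1\}$. If $q_k>4p_k$, Lemma~\ref{lem:hazard} gives $Q_k\ge m_kq_k>2P_k$, so $k\in B$. Therefore
\[
\sum_{k\notin B}\frac{(q_k-p_k)^2}{p_k}\le3\|\mathbf q-\mathbf p\|_1\le12p_1 .
\]
If $B$ is nonempty, let $l=\min B$. Then $Q_l\le4p_1$, and for $k\in B$,
\[
q_k\le c_k\triangleq\frac{4p_1}{m_k}\prod_{l\le j<k}\Big(1-\frac1{2m_j}\Big).
\]
The $c_k$ are deterministic and telescope to at most $8p_1$. Since $\E(q_k-p_k)^2\le\E q_k^2\le c_kp_k$, the bound follows.

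For sharpness, let $U$ be uniform on $\{n-1,n\}$ and $W$ uniform on $[U]$. For any two events, the two values of $|A\cap[U]|-|A'\cap[U]|$ differ by at most one, so they never have opposite signs. Thus $GL^*=0$. Here $p_1\le1/(n-1)$. The event $W=n$ reveals $U$, so $I(W;U)\ge(\ln2)/(2n)$.
\end{proof}

\subsection{Arbitrary budgets}

For $\epsilon>0$, a hazard rate can be far above $1/m_k$. Summing the bounds of Lemma~\ref{lem:hazard} over $k$ would bring in the alphabet size, so we test many symbols with one attribute. Define the event $\mathcal S\triangleq\{m_Wh_W\ge16\}$ and, for $i\ge0$ and $j\ge4$,
\begin{align*}
K_{ij}&\triangleq\{k:2^{-i-1}<P_k\le2^{-i},\ 2^j\le m_k<2^{j+1}\},\\
\pi_{ij}&\triangleq\Pr\{W\in K_{ij},\ \mathcal S\}.
\end{align*}

\begin{lem}\label{lem:spike}
We have $\pi_{ij}\le8\epsilon2^{-j}$ and $\pi_{ij}\le\sqrt{8\epsilon2^{-i-j}}$. Consequently, for every real $x\ge16$,
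\begin{equation}\label{spike}
\Pr\{\mathcal S,\ m_W\ge x\}\le47\sqrt{\epsilon/x}.
\end{equation}
\end{lem}
\begin{proof}
Assume $K_{ij}\ne\emptyset$, and put $l=\max K_{ij}$ and $a=2^{-i-j}$. Each $k\in K_{ij}$ has $p_k\le P_k/m_k\le a$. Cut $\{l+1,\ldots,n\}$ at level $a$, obtaining $c$ blocks. Then $2^{j-1}a<P_l\le(2c+2)a$, so $c\ge2^{j-2}$.

Apply (\ref{test}) to all pairs formed by one block and one singleton from $K_{ij}$. The blocks lie after every $k\in K_{ij}$, so
\[
\sum_{k\in K_{ij}}\E(cq_k-Q_k)_+\le\epsilon .
\]
If $m_kh_k\ge16$, then $Q_k\le2^{j-3}q_k$, and hence $cq_k-Q_k\ge2^{j-3}q_k$. It follows that
\[
\pi_{ij}=\sum_{k\in K_{ij}}\E\big[q_k\one\{m_kh_k\ge16\}\big]\le8\epsilon2^{-j}.
\]
By (\ref{super}) we also have $\pi_{ij}\le2^{-i}$, and the second bound is the geometric mean of these two. Summing it over $i\ge0$ and over $j$ with $2^{j+1}>x$ gives at most $4(2+\sqrt2)^2\sqrt{\epsilon/x}$, which proves (\ref{spike}).
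\end{proof}

Let $\mu(\epsilon)\triangleq(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon$ be the entropy of a geometric variable with mean $1+\epsilon$. It is at least $\ln(1+\epsilon)$ and at least $\ln(e\epsilon)$. For $U=W$, Massey's argument \cite{Massey} gives $I(W;U)\le\mu(GL(W\to U))$. The next theorem extends this bound to all releases, with $GL^*$ in place of $GL$, up to a bounded error that vanishes for large budgets.

\begin{thm}\label{thm:large}
For every $\epsilon>0$,
\begin{equation}\label{allbudgets}
\mu(\epsilon)\le T(\epsilon)\le\ln(1+\epsilon)+12 .
\end{equation}
Moreover, $T(\epsilon)=\ln(e\epsilon)+O(\epsilon^{-1/5})$ as $\epsilon\to\infty$.
\end{thm}
\begin{proof}
Let $U=W$ be the minimum of $n$ and a geometric variable with mean $1+\epsilon$. Guessing $\varphi(1),\varphi(2),\ldots$ and skipping repetitions shows that $H_G(\varphi(W))\le\E W\le1+\epsilon$. So $GL^*\le\epsilon$, and $H(W)\to\mu(\epsilon)$ as $n\to\infty$. This proves both lower bounds.

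Now take any feasible pair. Lemma~\ref{lem:hazard} gives
\begin{equation}\label{density}
\frac{q_W}{p_W}\le\frac{2m_Wq_W}{P_W}\le\frac{2m_Wh_W}{P_W}.
\end{equation}
By (\ref{super}), $\E(\ln(\delta/P_W))_+\le\delta$ for $0<\delta\le1$. By (\ref{spike}), $\Pr\{m_Wh_W\ge x\}\le47\sqrt{\epsilon/x}$ for $x\ge16$. Integrating against $dx/x$ gives, for any $M\ge16$,
\[
I(W;U)=\E\ln\frac{q_W}{p_W}\le\ln2+1+\ln M+94\sqrt{\epsilon/M}.
\]
The choice $M=47^2(1+\epsilon)$ proves (\ref{allbudgets}).

For the last claim, put $\delta=\epsilon^{-1/5}$ and $M=\delta^2\epsilon/2$, with $\epsilon$ large enough that $M\ge16$. The numbers
\[
\rho_k\triangleq(1-\delta)\epsilon^{-1}e^{-k/\epsilon}+\delta p_k
\]
sum to at most one, so $I(W;U)\le\E\ln(q_W/\rho_W)$. Let $\mathcal E=\{q_W\ge\delta^4\}$. On $\mathcal E$, keep the first term of $\rho_W$ and use $q_W\le1$. Off $\mathcal E$, keep the second term and use (\ref{density}). This gives
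\begin{align}
\ln\frac{q_W}{\rho_W}\le{}&\ln\frac{\epsilon}{1-\delta}+\frac W\epsilon\one_{\mathcal E}+\Big(\ln\frac\delta{P_W}\Big)_+\nonumber\\
&+\one_{\mathcal E^c}\Big(\ln\frac{m_Wq_W}M\Big)_+ .\label{fourterms}
\end{align}
For the second term, observe that
\[
kq_k=\sum_{j<k}(q_k-q_j)_++\sum_{j\le k}\min\{q_j,q_k\}.
\]
The last sum is at most $1$, and at most $\delta^{-4}$ indices have $q_k\ge\delta^4$. So (\ref{test}), applied to all pairs of singletons, yields
\[
\E[W\one_{\mathcal E}]\le\epsilon+\delta^{-4}=\epsilon(1+\delta).
\]
The third term has mean at most $\delta$. For the fourth, let $x\ge M$. On $\mathcal E^c$, the inequality $m_Wq_W\ge x$ implies both $\mathcal S$ and $m_W\ge x\delta^{-4}$. By (\ref{spike}), this has probability at most $47\delta^2\sqrt{\epsilon/x}$. The fourth term thus has mean at most $94\delta^2\sqrt{\epsilon/M}=94\sqrt2\,\delta$. Taking expectations in (\ref{fourterms}) gives $I(W;U)\le\ln\epsilon+1+O(\delta)$.
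\end{proof}

\subsection{Small budgets}

Near $\epsilon=0$, the important symbols are those with $m_k=1$. For such a symbol, put $z_k\triangleq(1-2h_k)_+$. By Lemma~\ref{lem:hazard},
\begin{equation}\label{first}
\E[Q_kz_k]=\E(Q_{k+1}-q_k)_+\le\epsilon .
\end{equation}
Different symbols are tested by different attributes, so $s$ symbols may together contribute $s\epsilon$. The second moments are much smaller.

\begin{lem}\label{lem:second}
Let $k_1<\cdots<k_s$ satisfy $m_{k_i}=1$, and let $b=\lceil\log_2(2s)\rceil$. Then
\[
\sum_{i=1}^s\E[Q_{k_i}z_{k_i}^2]\le\big(2b(b+1)+1\big)\epsilon .
\]
\end{lem}
\begin{proof}
Set $k_i=n+1$ for $i>s$, and let $(k,k')$ denote the set of integers strictly between $k$ and $k'$. Recall that $k_i$ has greater prior probability than any set of later symbols.

Place the $2s$ sets $\{k_1\},(k_1,k_2),\ldots,\{k_s\},(k_s,k_{s+1})$, followed by empty sets, on the leaves of a complete binary tree of depth $b$. For $t\in[b]$, consider the node at depth $t$ on the path from the root to $\{k_i\}$. If it is a left child, let $R_{t,i}$ be the union of the sets under its sibling. Otherwise let $R_{t,i}=\emptyset$.

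For fixed $t$, inequality (\ref{test}) applies to the pairs $(\{k_i\},R_{t,i})$ with $R_{t,i}\neq\emptyset$. Indeed, these singletons lie under left children, while each $R_{t,i}$ fills a right child at the same depth. For fixed $i$, the $b$ sets $R_{t,i}$ partition $(k_i,n+1)$. Hence
\begin{equation}\label{alpha}
\alpha_i\triangleq(Q_{k_i+1}-bq_{k_i})_+\quad\text{obeys}\quad\sum_i\E\alpha_i\le b\epsilon .
\end{equation}

Next let $\ell=b(b+1)$ and $A_i=(k_i,k_{i+\ell})$. As $i$ ranges over one residue class modulo $\ell$, the sets $\{k_i\}$ and $A_i$ are disjoint. Applying (\ref{test}) to each class shows that
\begin{equation}\label{beta}
\beta_i\triangleq(q(A_i)-q_{k_i})_+\quad\text{obeys}\quad\sum_i\E\beta_i\le\ell\epsilon .
\end{equation}

Put $\alpha_i=0$ for $i>s$. The definition of $\alpha_i$ gives
\[
Q_{k_{i+1}}\le Q_{k_i+1}\le\frac{bQ_{k_i}+\alpha_i}{b+1}.
\]
Iterate this $\ell$ times and use $(\frac b{b+1})^\ell\le e^{-b}\le\frac1s$ to get
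\[
Q_{k_i}z_{k_i}\le\beta_i+Q_{k_{i+\ell}}\le\beta_i+\sum_{j=i}^{i+\ell-1}\frac{\alpha_j}{b+1}+\frac{Q_{k_i}}s .
\]
Multiply by $z_{k_i}\le1$, take expectations and sum over $i$. By (\ref{beta}), (\ref{alpha}) and (\ref{first}), the three terms contribute at most $\ell\epsilon$, $\ell\epsilon$ and $\epsilon$.
\end{proof}

\begin{thm}\label{thm:small}
As $\epsilon\to0$,
\[
T(\epsilon)=\ln\frac43+\frac\epsilon2\ln\frac1\epsilon+O\Big(\epsilon\big(\ln\ln\tfrac1\epsilon\big)^2\Big).
\]
\end{thm}
\begin{proof}
\emph{Achievability.} Let $\epsilon\le\frac1{16}$, and let $n$ be the largest integer with $4^{-n}\ge\epsilon$. Start from $(W,U)=(N,V)$ with the input law (\ref{input}), for which $p_V(n)=2^{1-n}/Z_n$. Put $\delta=\epsilon/p_V(n)\le2^{-n}$. Keeping the law of $U$, replace the posterior $\mathbf g^n$ by
\[
\mathbf g'=(1-\delta)\mathbf g^n+\delta\mathbf e_n,
\]
where $\mathbf e_n$ is the point mass at $n$.

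List the cells of an attribute by their least elements. Only $\mathbf g'$ can contribute to (\ref{pairs}), and for $i<j$,
\[
g'(A_j)-g'(A_i)\le\delta-(1-\delta)\big[g^n(A_i)-g^n(A_j)\big].
\]
The bracket is a nonnegative integer multiple of $2^{1-n}$, so the right side is positive only if the bracket is zero. That requires $A_i=\{k\}$ and $A_j=\{k+1,\ldots,n\}$ for some $k$. A partition contains at most one such pair. Hence $GL^*\le p_V(n)\delta=\epsilon$.

The tangent-line bound for $D(\cdot\|\mathbf r)$ at $\mathbf g^n$, together with (\ref{equalizer}) and $g^n_n/r_n=2^{n-1}Z_n$, gives
\[
D(\mathbf g'\|\mathbf r)\ge\ln Z_n+\delta(n-1)\ln2 .
\]
The new prior is $\mathbf p=\mathbf r+\epsilon(\mathbf e_n-\mathbf g^n)$. Bounding $D$ by the $\chi^2$-divergence gives $D(\mathbf p\|\mathbf r)\le2\epsilon^2/r_n\le\epsilon$. Therefore
\begin{align*}
I(W;U)&=\E D(\mathbf q\|\mathbf r)-D(\mathbf p\|\mathbf r)\\
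&\ge\ln Z_n+\epsilon(n-1)\ln2-\epsilon .
\end{align*}
Since $4^{-n}<4\epsilon$, this is at least $\ln\frac43+\frac\epsilon2\ln\frac1\epsilon-O(\epsilon)$.

\emph{Converse.} Take any feasible pair, and put $\eta_k=p_k/P_k$. The chain rule for divergence gives $I(W;U)=\sum_k\E[Q_kd(h_k\|\eta_k)]$. Since $\E Q_k=P_k$ and $\E[Q_kh_k]=p_k$, every $a\in(0,1)$ satisfies
\[
\E[Q_kd(h_k\|\eta_k)]=\E[Q_kd(h_k\|a)]-P_kd(\eta_k\|a).
\]
Choosing $a=\frac3{4m_k}$ gives $I(W;U)=\ln\frac43+\sum_k\Delta_k$, where
\begin{align*}
\Delta_k&\triangleq\E[Q_k\psi_{m_k}(h_k)]-P_k\,d\big(\eta_k\big\|\tfrac3{4m_k}\big),\\
\psi_m(h)&\triangleq d\big(h\big\|\tfrac3{4m}\big)-h\ln\tfrac43 .
\end{align*}

\emph{Step 1: symbols with $m_k\ge2$ contribute at most $O(\epsilon)$.} For $m\ge2$, $h\in[0,1]$ and $x=mh$, we claim that
\begin{align}
m\psi_m(h)\le{}&-\tfrac1{15}+4(x-1)_++4(\tfrac12-x)_+\nonumber\\
&+\one\{x\ge16\}\,x\ln m .\label{psi}
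\end{align}
For $x\le1$, joint convexity of $d$ gives $m\psi_m(x/m)\le2\psi_2(x/2)$. The latter equals $\frac12\ln\frac{108}{125}$ at $x=\frac12$ and $\ln\frac45$ at $x=1$. Both values are below $-\frac1{15}$. Next, $-\ln(1-\frac3{4m})\le\frac6{5m}$ gives
\[
m\psi_m(h)\le x\ln x+\tfrac65 .
\]
This implies (\ref{psi}) at $x=0$, for $2\le x\le16$ (check the two endpoints and use convexity), and for $16\le x\le m$. On each of the intervals $[0,\frac12]$, $[\frac12,1]$ and $[1,2]$, the left side of (\ref{psi}) is convex and the right side is affine. This proves the claim.

By Lemma~\ref{lem:hazard},
\[
\E\big[(m_kq_k-Q_k)_++(\tfrac12Q_k-m_kq_k)_+\big]\le\tfrac32\min\{\epsilon,P_k\}.
\]
Multiplying (\ref{psi}) by $Q_k/m_k$ and averaging therefore gives
\begin{align*}
\Delta_k\le{}&\Big[\frac{6\min\{\epsilon,P_k\}}{m_k}-\frac{P_k}{30m_k}\Big]\\
&+\Big[\Pr\{W=k,\mathcal S\}\ln m_k-\frac{P_k}{30m_k}\Big].
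\end{align*}
The first bracket is at most $12p_k\one\{P_k\le180\epsilon\}$, which sums to $O(\epsilon)$ by (\ref{super}). The second is negative if $m_k<16$. Its sum over a nonempty class $K_{ij}$ is at most
\[
(j+1)\pi_{ij}-2^{-i-j}/120 .
\]
By the first bound of Lemma~\ref{lem:spike}, this is positive only if $2^{-i}\le960(j+1)\epsilon$. By the second bound, the total over such $i$ is $O(\epsilon(j+1)^{3/2}2^{-j/2})$. The sum over $j$ is $O(\epsilon)$.

\emph{Step 2: symbols with $m_k=1$.} With $z=1-2h\in[-1,1]$, the power series of the binary entropy gives
\[
\psi_1(h)=z\ln2+\sum_{t\ge1}\frac{z^{2t}}{2t(2t-1)}\le(z+z^2)\ln2 .
\]
The right side is nonpositive for $z\le0$, so
\begin{equation}\label{delta1}
\Delta_k\le\E[Q_k(z_k+z_k^2)]\ln2-P_k\,d(\eta_k\|\tfrac34).
\end{equation}
In particular $\Delta_k\le2P_k\ln2\le4p_k\ln2$. By (\ref{super}), the symbols with $P_k<\epsilon$ contribute at most $O(\epsilon)$.

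Let $k_1<\cdots<k_s$ be the remaining symbols, if there are any. They satisfy $P_{k_i}\ge\epsilon$ and $P_{k_{i+1}}<P_{k_i}/2$, so $s\le1+\log_2\frac1\epsilon$. By Lemma~\ref{lem:second}, the terms $z_k^2$ in (\ref{delta1}) contribute $O(\epsilon(\ln\ln\frac1\epsilon)^2)$ in total. By (\ref{first}), the rest of (\ref{delta1}) is at most $\epsilon\ln2-P_kd(\eta_k\|\frac34)$.

For $k=k_s$, we bound this by $\epsilon\ln2$. For $k=k_i$ with $i<s$, put $y=\frac34-\eta_k$, so that $4P_{k+1}/P_k=1+4y$. Using $\ln(1+4y)\le4y$ and Pinsker's inequality,
\begin{align*}
\epsilon\ln2-P_kd(\eta_k\|\tfrac34)&\le\frac\epsilon2\ln\frac{P_k}{P_{k+1}}+2\epsilon y-2P_ky^2\\
&\le\frac\epsilon2\ln\frac{P_{k_i}}{P_{k_{i+1}}}+\frac{\epsilon^2}{2P_{k_i}} .
\end{align*}
The first terms telescope to at most $\frac\epsilon2\ln\frac1\epsilon$. The second terms sum to at most $\epsilon$, because $P_{k_i}\ge2^{s-i}\epsilon$. Together with Step~1, this proves the converse.
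\end{proof}

\begin{Rem}
For a fixed distribution and a fixed secret, the trade-off is piece-wise linear \cite[Corollary 1]{Osia}. Theorem~\ref{thm:small} shows that $T$ has infinite slope at zero. The construction gains a constant multiple of $\epsilon$ at each of about $\log_4\frac1\epsilon$ symbols, while any single attribute detects only one of the resulting inversions.
\end{Rem}

\begin{Rem}\label{rem:limits}
Two natural variants of (\ref{allbudgets}) fail. First, take $U=W$ with support $[n]$ and $\E W\le1+\epsilon$. Then $GL^*\le\epsilon$ and $I_{\chi^2}(W;U)=n-1$, so the $\chi^2$ bound of Corollary~\ref{cor:values} has no alphabet-free extension to any $\epsilon>0$. Second, suppose a uniform $W$ is revealed with probability $\delta$ and erased otherwise. Then $H_G(X)/H_G(X|U)\le1/(1-\delta)$ for every $X$ with $X-W-U$, while $I(W;U)=\delta\ln n$. So the additive form of guessing leakage is essential at positive budgets.
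\end{Rem}

\section{Numerical Results}

Suppose a firm has $16$ employees at its head office, $4$ at a branch and $1$ at a depot. Let $W$ be the site of a random employee. The firm gives each employee one of three public tags $U$. Consider the assignments
\[
\begin{bmatrix}12&0&0\\3&3&0\\1&1&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}11&0&0\\3&3&0\\2&1&1\end{bmatrix},
\]
where rows are tags, columns are sites and entries are head counts. Every row is nonincreasing, so neither assignment helps an adversary to guess the site.

The first has $I(W;U)\approx0.313$, which exceeds $\ln\frac43\approx0.288$. By Corollary~\ref{cor:values}, it must help to guess some attribute. Indeed, the third tag changes the best first guess of whether the employee works at the head office, and this attribute has leakage $\frac1{21}$.

The second assignment is the truncation channel with the input law (\ref{input}). It has zero leakage for every attribute, and $I(W;U)=\ln\frac{21}{16}\approx0.272$. Three symbols thus achieve over $94\%$ of what any alphabet allows.

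Table~\ref{tab} compares Corollary~\ref{cor:values} with the value $\ln\sum_{k=1}^n(k-1)^{k-1}/k^k$ obtained when only $W$ is protected \cite{Ryabko}.

\begin{table}[h]
\centering
\caption{Largest $I(W;U)$ at zero leakage, in nats}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|cccccc}
$n$&2&3&4&5&6&$\to\infty$\\\hline
Only $W$&0.223&0.335&0.408&0.461&0.502&$\infty$\\
Every attribute&0.223&0.272&0.284&0.287&0.287&0.288
\end{tabular}
\end{table}

\section{Conclusions and future work}

We asked how much utility remains when guessing leakage is limited for every deterministic attribute of finite-valued data. At zero leakage, the supremum over all data distributions is $\ln\frac43$ nats, and the truncation channel is extremal for every $f$-information. At positive budgets, mutual information is still bounded independently of the alphabet, and we determined the sharp asymptotics at both ends of the trade-off. We have not found $T(\epsilon)$ exactly for any $\epsilon>0$, and the constant $12$ in (\ref{allbudgets}) is not optimized. Theorems~\ref{thm:large} and~\ref{thm:small} imply $T(\epsilon)\le\ln\frac43+\mu(\epsilon)$ for all sufficiently small and all sufficiently large $\epsilon$. Whether this holds for every $\epsilon$ is open.

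\end{document}
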